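\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\CP{{\mathbb{CP}}}
\def\bB{{\mathbf B}}
\def\bF{{\mathbf F}}
\def\bL{{\mathbf L}}
\def\bP{{\mathbf P}}
\def\bX{{\mathbf X}}
\def\bk{{\mathbf k}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator*{\hocolim}{hocolim}

\title{Gamma Spaces with Bounded Information Loss}
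\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantum measurements with information loss at most $c$ form a Gamma-space. Its spectrum $\bk_c$ is connective complex $K$-theory $ku$ when $c=0$. We determine the homotopy type of every $\bk_c$ in terms of the rank filtration of $ku$ and the complexes of direct sum decompositions. The family jumps exactly at the numbers $r\log(1+s/r)$, for positive integers $r,s$ such that $[\max(r,s),r+s]$ contains a prime power. At a prime $p$, the first nonzero Morava $K$-theory of $\bk_c$ has height the least $n$ with $c<p^n\log 2$. All homotopy classes of $ku$ die at a loss of exactly one bit, while a complex oriented homology class of rank filtration $m$ dies at $\max_{1\le r\le m} r\log((m+1)/r)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Segal's construction \cite{Segal}, a connective spectrum is produced from summing functors, which assign objects of a category additively to the pointed subsets of a finite pointed set. Marcolli observed in \cite{Mar} that summing functors resemble measures. She built $\Gamma$-spaces from classical and quantum probabilities, and extended the information loss of Baez, Fritz and Leinster \cite{BFL} to a numerical invariant of the values of probabilistic $\Gamma$-spaces.

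\smallskip

This paper asks what information loss does to the spectra themselves. For Hilbert spaces, summing functors are modeled by projection valued measures, and they give the spectrum $ku$. Among positive operator valued measures, these are exactly the ones with no information loss. Loss does not increase under pushforward, so the measures with loss at most $c$ again form a $\Gamma$-space. We get a family of spectra
$$ ku=\bk_0\longrightarrow \bk_c\longrightarrow \bk_{c'},\qquad 0\le c\le c' . $$
{\em What are these spectra, and how much information must be lost to destroy a given class of $ku$?}

\smallskip

We first work with an arbitrary density matrix, that is, with any object of Marcolli's category $\cF\cQ$. We compute all the layers of the rank filtration of the associated spectra (Theorem~\ref{layers}). The main step is a convexity argument, which shows that in stable homotopy the entropy can be replaced by its upper bound from Jensen's inequality.

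\smallskip

For $\bk_c$ the answer is governed by the function
$$ f(r,s)=r\log(1+s/r) $$
and by the spaces of $m\times m$ hermitian matrices
$$ W_m(c)=\{\,0\le G\le 1\,:\, f(\rk G,\rk(1-G))\le c\,\}. $$
We solve the extension problems between the layers. This gives a formula for $\bk_c$ in terms of these spaces, the complexes of direct sum decompositions of $\C^m$, and the rank filtration $R_m ku$ (Theorem~\ref{main}). For example, $\bk_c\simeq ku$ for $c<\log 2$, and $\bk_c\simeq ku/\Sigma^\infty\CP^\infty_+$ for $1\le c<\log 3$. Logarithms are natural, so one bit is $\log 2$.

\smallskip

We then derive three sharp thresholds.
\begin{itemize}
\item {\em Transitions}: the family jumps exactly at those $f(r,s)$, with $r,s\ge 1$, for which $[\max(r,s),r+s]$ contains a prime power (Theorem~\ref{jumps}). These values accumulate at every positive integer.
\item {\em Chromatic height}: at a prime $p$, the least $n$ with $K(n)_*\bk_c\neq 0$ is the least $n$ with $c<p^n\log 2$ (Theorem~\ref{height}). In particular, no $\bk_c$ is contractible.
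\item {\em Lifetimes}: one bit kills all of $\pi_*ku$ (Corollary~\ref{onebit}). For a complex oriented theory $E$, a nonzero class in $E_*ku$ that first appears in rank $m$ dies exactly at $\max_{1\le r\le m}r\log((m+1)/r)$, which is asymptotic to $m/e$ (Theorem~\ref{life}).
\end{itemize}

\smallskip

The closest earlier work concerns the endpoint $c=0$. The stable rank filtration goes back to Rognes \cite{Rognes}. Its layers for $ku$ were found by Arone and Lesh \cite{AL1}, \cite{AL2}, using complexes introduced in \cite{Arone}. This was extended to finite matrix algebras by Arone, Barnea and Schlank \cite{ABS}, and recently refined simplicially by Arone, Belmont and Lesh \cite{ABL}. The case of scalar measures is essentially contained in the work of Kallel and Karoui on barycenter spaces \cite{KK}, see Remark~\ref{bary}. Cutting out a $\Gamma$-set by a subadditive function is an idea used by Connes and Consani \cite{CC}, and Martinez and Trout \cite{MT} related asymptotically projection valued measures to $E$-theory. We know of no earlier treatment of operator valued measures at a fixed positive loss. Our $\Gamma$-spaces are based on addition of measures, so they differ from those that \cite{Mar} attaches to products of independent systems. From that paper we use only definitions.

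\medskip
\section{From summing functors to measures}

A $\Gamma$-space is a functor $F$ from finite pointed sets to pointed spaces, with $F(\{\star\})$ a point. It extends degreewise to simplicial sets, and its spectrum is
$$ \bF\simeq\hocolim_n\ \Sigma^{-n}\Sigma^\infty F(S^n), $$
see \cite{Segal}, \cite{BF}. We do not require $F$ to be special. The spectrum $\bF$ is connective. The functor $F\mapsto\bF$ preserves pointed homotopy colimits and sends objectwise homology equivalences to equivalences. A map inducing an equivalence of spectra is called a stable equivalence. All smash products of $\Gamma$-spaces in this paper are {\em objectwise}. We write $X^\circ=X\smallsetminus\{\star\}$.

\smallskip
\subsection{Operator valued measures}

Let $\tau\ge 0$ be an operator on a finite dimensional Hilbert space $\cV$.

\begin{defn}
The $\Gamma$-space $\cM_\tau$ is given by
$$ \cM_\tau(X)=\Big\{ (M_x)_{x\in X}\,:\, M_x\ge 0,\ \sum_{x\in X}M_x=\tau\Big\}, $$
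with base point $M_\star=\tau$, and with $(u_*M)_y=\sum_{u(x)=y}M_x$ for a pointed map $u$.
\end{defn}

These sets are convex, so the spectrum of $\cM_\tau$ is contractible.

\smallskip
\subsection{Information loss}

Put $\eta(t)=-t\log t$, and $H(A)=\Tr\eta(A)$ for $A\ge 0$. We use the following standard facts \cite{Wehrl}. The function $H$ is concave, and $H(A+B)\le H(A)+H(B)$. The function $\sigma\mapsto-\Tr(A\log\sigma)$ on operators $\sigma\ge0$, with value $+\infty$ when $\ker\sigma\not\subset\ker A$, is convex and lower semicontinuous. It satisfies Klein's inequality
\begin{equation}\label{klein}
-\Tr(A\log\sigma)\ge H(A)\qquad\text{if }\Tr\sigma=\Tr A,
\end{equation}
with equality at $\sigma=A$.

\begin{defn}
The information loss of $M\in\cM_\tau(X)$ is
$$ \cI(M)=\sum_{x\in X}H(M_x)-H(\tau). $$
For $c\ge 0$ we set $F_{\tau,c}(X)=\{M\in\cM_\tau(X):\cI(M)\le c\}$.
\end{defn}

Subadditivity gives $0\le\cI(u_*M)\le\cI(M)$, so $F_{\tau,c}$ is a $\Gamma$-space.

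\begin{rem}{\rm
If $\tau$ is a density matrix, then $\oplus_xM_x$ is a density matrix on the space $\cH_X=\oplus_{x\in X}\cV$ of \cite[\S 8]{Mar}. Forgetting the site $x$ is a quantum channel that takes it to $\tau$, hence a morphism of $\cF\cQ$. The number $\cI(M)$ is the entropy of its source minus the entropy of its target, which is the formula of \cite{BFL} with von Neumann entropy.}
\end{rem}

\smallskip
\subsection{The spectra $\bk_c$}

Take $\tau=1_d$, the identity of $\C^d$. Then $\cI(M)=\sum_xH(M_x)$ is $d$ times the loss of the measure $M/d$ for the maximally mixed state. It vanishes exactly when all the $M_x$ are projections. It is preserved by the inclusion $\cM_{1_d}\subset\cM_{1_{d+1}}$ that replaces $M_\star$ by $M_\star\oplus1$ and each other $M_x$ by $M_x\oplus 0$.

\begin{defn}
We set $\bk_c=\hocolim_d\bF_{1_d,c}$.
\end{defn}

For $c=0$ this is Segal's model of $ku$ by configurations of orthogonal subspaces \cite{SegalK}, see also \cite[\S 6]{ABS}.

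\medskip
\section{Gamma spaces and the rank filtration}

\subsection{Negligible Gamma spaces}

We call a space {\em tame} if it is a compact set definable in the real field with exponentiation, or a quotient of such a set by a closed definable subset. A $\Gamma$-space is tame if its values are. This structure is o-minimal \cite{Wilkie}, so tame pairs are finite CW pairs \cite[Ch.~8]{vdD}. Thus quotients are homotopy cofibers, and sheaf cohomology agrees with singular cohomology. We will use the Vietoris--Begle theorem: a proper surjection of locally compact Hausdorff spaces, whose fibers have no reduced cohomology in degrees $\le N$, induces an isomorphism on compactly supported cohomology in degrees $\le N$.

\begin{defn}
A tame $\Gamma$-space $F$ is negligible if $\tilde H^i(F(S^n);\Z)=0$ for all $n\geq 1$ and all $i<2n$.
\end{defn}

The spectrum of a negligible $\Gamma$-space is connective and has no homology, so it is contractible. For any $\Gamma$-space, $F(S^n)$ is $(n-1)$-connected. Hence {\em the smash product of two tame $\Gamma$-spaces is negligible}. The next lemma allows us to use this in families.

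\begin{lem}\label{fiber}
Let $B$ be a tame space, and let $A'\subset A\subset F\wedge B_+$ be tame $\Gamma$-spaces, with $F$ tame. For $y\in B$, let $A'_y\subset A_y\subset F$ be the fibers. If every $A_y/A'_y$ is negligible, then so is $A/A'$.
\end{lem}

\proof Let $\hat A(X)$ and $\hat A'(X)$ be the preimages of $A(X)$ and $A'(X)$ in $F(X)\times B$. These are functors to compact spaces over $B$, with quotient $A/A'$. Evaluate them on the simplicial set $S^n$, and let $E\supset E'$ be the $2n$-skeleta of the fat realizations. This is a compact pair over $B$, with the homotopy type of a finite CW pair. For $i<2n$ we have
$$ H^i(E,E')=\tilde H^i((A/A')(S^n)),\qquad H^i(E_y,E'_y)=\tilde H^i((A_y/A'_y)(S^n))=0. $$
By proper base change, the groups $H^i(E_y,E'_y)$ are the stalks of the coefficient sheaves in the Leray spectral sequence of $(E,E')\to B$. Hence $H^i(E,E')=0$ for $i<2n$.
\endproof

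\smallskip
\subsection{Direct sum decompositions}

For $m\ge1$, let $D_m(X)$ be the space of families $P=(P_x)_{x\in X^\circ}$ of orthogonal projections of $\C^m$ with sum $1$, together with a disjoint base point. A pointed map acts by summing over fibers, and gives the base point if it sends some $x$ with $P_x\ne0$ to $\star$. Let $\bL_m$ be the spectrum of $D_m$, with its action of $U(m)$.

\smallskip

The following is Theorem~1.3 (with $k=m$, $l=1$) and Proposition~1.4 of \cite{ABS}, which build on \cite{Arone}, \cite{AL1}. Here $K(n)$ is Morava $K$-theory at $p$, and $K(0)=H\Q$.

\begin{prop}[\cite{ABS}]\label{known}
The spectrum $\bL_m$ is the suspension spectrum of a finite complex $\cL_m^\diamond$, the unreduced suspension of the complex of proper orthogonal decompositions of $\C^m$. One has $\cL_1^\diamond=S^0$. For $m>1$ it is contractible unless $m$ is a prime power. For $m=p^k>1$ it is $p$-local and rationally trivial, with $K(i)_*\bL_m=0$ for $i<k$ and $K(k)_*\bL_m\ne0$.
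\end{prop}

For a pointed $U(m)$-space $W$ we write
$$ \bL_m[W]=(\bL_m\wedge W)_{hU(m)} . $$
This is $p$-locally trivial unless $m\in\{1,p,p^2,\dots\}$.

\smallskip
\subsection{Dilations}

The {\em rank} of a measure is $\rk M=\sum_{x\in X^\circ}\rk M_x$. It is lower semicontinuous and does not increase under pushforward. A tame $\Gamma$-subspace $F\subset\cM_\tau$ therefore has an exhaustive filtration by the $\Gamma$-subspaces $R_mF=\{\rk\le m\}$. We write $\gr_mF=R_mF/R_{m-1}F$.

\smallskip

We parameterize measures by Naimark dilations. Put
$$ Z_m=\{T:\C^m\to\cV\,:\,TT^*\le\tau\}. $$
Define the measure $\mu(P,T)$ by
$$ \mu(P,T)_x=TP_xT^*\quad(x\in X^\circ),\qquad \mu(P,T)_\star=\tau-TT^* . $$
This gives a $U(m)$-invariant map of $\Gamma$-spaces $D_m\wedge (Z_m)_+\to\gr_m\cM_\tau$, since sending a nonzero $P_x$ to $\star$ leaves a measure of rank less than $m$.

\begin{lem}\label{dilate}
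Let $F\subset\cM_\tau$ and $A\subset D_m\wedge(Z_m)_+$ be tame $\Gamma$-subspaces such that:
\begin{enumerate}
\item $A$ contains $A^0=D_m\wedge\{0\}_+$, and whether $(P,T)$ lies in $A(X)$ depends only on $\mu(P,T)$;
\item $\mu(A)\subset F$, and $\mu(A)$ contains every measure of rank $m$ in $F$.
\end{enumerate}
Then $\mu$ induces a stable equivalence $(A/A^0)_{hU(m)}\to\gr_mF$.
\end{lem}

\proof We have $\rk\mu(P,T)=m-\dim N(P,T)$, where
$$ N(P,T)=\bigoplus_{x\in X^\circ}(\ker T\cap\im P_x). $$
This is the largest subspace of $\ker T$ invariant under all the $P_x$. Let $A^j\subset A$ be the $\Gamma$-subspace where $\rk\mu\le j$. For $j=0$ this agrees with the notation in (1).

\smallskip

We first show that $A^j/A^{j-1}$ is negligible for $0<j<m$. Let $B$ be the Grassmannian of $(m-j)$-planes in $\C^m$. Let $\tilde A\subset A\wedge B_+$ consist of the triples $(P,T,N)$ in which $N\subset\ker T$ is invariant under all the $P_x$. Let $\tilde A'\subset\tilde A$ be the part where $\rk\mu<j$. Outside $\tilde A'$ one has $N=N(P,T)$, so by compactness $\tilde A/\tilde A'\cong A^j/A^{j-1}$.

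Fix $N$, and write $P=P'\oplus P''$ and $T=T'\oplus0$ on $N^\perp\oplus N$. Then $\mu(P,T)=\mu(P',T')$. By (1), membership in $\tilde A_N$ or in $\tilde A'_N$ is a condition on $(P',T')$ alone. These conditions define $\Gamma$-subspaces of $D_j\wedge(Z_j)_+$, as one sees by concentrating $P''$ at a point where $P'$ is nonzero. Hence $\tilde A_N/\tilde A'_N$ is the smash product of a tame $\Gamma$-space with $D_{m-j}$, and Lemma~\ref{fiber} applies.

\smallskip

It follows that $A/A^0\to A/A^{m-1}$ is a stable equivalence, and it remains one on homotopy orbits.

\smallskip

A measure $M$ of rank $m$ has the dilation given by $\C^m\cong\oplus_{x\in X^\circ}\im M_x$ and $T=\sum_x M_x^{1/2}$. In any dilation of $M$, the restriction $T_x$ of $T$ to $\im P_x$ is injective, and $T_xT_x^*=M_x$. By polar decomposition, two dilations differ by a unique unitary. Thus, by (1) and (2), $\mu$ is a proper surjection from $A(X)\smallsetminus A^{m-1}(X)$ onto the rank $m$ part of $F(X)$, and its fibers are free orbits. Approximating $EU(m)$ by Stiefel manifolds and applying Vietoris--Begle, we find that $(A/A^{m-1})_{hU(m)}\to\gr_mF$ is an objectwise homology equivalence.
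\endproof

\medskip
\section{Information loss and the rank filtration}

\subsection{A convexity lemma}

For $G\ge0$ on $\C^m$ and a decomposition $P$, put $G_P=\sum_xP_xGP_x$. Jensen's inequality gives
\begin{equation}\label{jensen}
H(G_P)\le m\,\eta(\Tr G/m).
\end{equation}
We show that imposing any stronger bound on $H(G_P)$ leaves nothing in stable homotopy. The argument is suggested by the convexity of the set of destabilizing directions in geometric invariant theory \cite{Kempf}.

\begin{lem}\label{convex}
If $a<m\,\eta(\Tr G/m)$, then $K(X)=\{P:H(G_P)\le a\}_+$ is a negligible $\Gamma$-subspace of $D_m$.
\end{lem}

\proof If $G=0$ then $K$ is a point. Otherwise, consider the compact convex set
$$ C=\{\sigma\ge0\,:\,\Tr\sigma=\Tr G,\ -\Tr(G\log\sigma)\le a\}. $$
For the scalar matrix of trace $\Tr G$ we have $-\Tr(G\log\sigma)=m\,\eta(\Tr G/m)$. So $C$ contains no scalar matrix.

If $\sigma$ commutes with all the $P_x$, then $\Tr(G\log\sigma)=\Tr(G_P\log\sigma)$. The matrix $G_P$ is such a $\sigma$. By \eqref{klein}, it follows that $H(G_P)\le a$ if and only if some $\sigma\in C$ commutes with all the $P_x$. In particular $K$ is a $\Gamma$-subspace.

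Let $\tilde K\subset D_m\wedge C_+$ consist of the commuting pairs $(P,\sigma)$. The projection $\tilde K(X)\to K(X)$ has nonempty convex fibers, so it is a homology equivalence. The fiber of $\tilde K$ over $\sigma\in C$ is $D_{m_1}\wedge\dots\wedge D_{m_l}$, where the $m_i$ are the dimensions of the eigenspaces of $\sigma$. Since $\sigma$ is not scalar, $l\ge2$ and this fiber is negligible. By Lemma~\ref{fiber}, so are $\tilde K$ and $K$.
\endproof

\smallskip
\subsection{The layers for a density matrix}

Define
$$ Y_m(\tau,c)=\big\{T\in Z_m\,:\, m\,\eta(\Tr(T^*T)/m)+H(\tau-TT^*)-H(\tau)\le c\big\}, $$
with base point $T=0$.

\begin{thm}\label{layers}
For every $\tau\ge0$, $c\ge0$ and $m\ge1$, the map $\mu$ induces an equivalence
$$ \bL_m[Y_m(\tau,c)]\simeq\gr_m\bF_{\tau,c}. $$
In particular, the layer is contractible unless $m$ is $1$ or a prime power.
\end{thm}

\proof Put $G=T^*T$ and $g(T)=H(\tau-TT^*)-H(\tau)$. The operators $TP_xT^*$ and $P_xGP_x$ have the same nonzero eigenvalues, so
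\begin{equation}\label{lossdil}
\cI(\mu(P,T))=H(G_P)+g(T).
\end{equation}
Let $A$ consist of the pairs for which this is at most $c$. Lemma~\ref{dilate} applies to $A$ and $F_{\tau,c}$.

By \eqref{jensen}, $A$ contains $A'=D_m\wedge Y_m(\tau,c)_+$. Over a point $T\in Y_m(\tau,c)$ the fibers of $A$ and $A'$ agree. Over any other $T\in Z_m$, the quotient of the fibers is the $\Gamma$-space of Lemma~\ref{convex} with $a=c-g(T)$. By Lemma~\ref{fiber}, $A/A'$ is negligible. So the equivariant map
$$ D_m\wedge Y_m(\tau,c)=A'/A^0\longrightarrow A/A^0 $$
is a stable equivalence, and we pass to homotopy orbits.
\endproof

\smallskip
\subsection{Classical probabilities}

For $\cV=\C$ and $\tau=1$, the space $F_{1,c}(X)$ consists of the probabilities on $X$ with Shannon entropy at most $c$. At $c=0$ these are the delta measures, and we get the sphere spectrum.

\begin{cor}
With $m=\lfloor e^c\rfloor$, one has $\bF_{1,c}\simeq(\bL_m)_{hU(m-1)}$.
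\end{cor}

\proof The set $Y_n(1,c)$ is the part of the unit ball of $\C^n$ where $\psi(|T|^2)\le c$, for $\psi(t)=n\,\eta(t/n)+\eta(1-t)$. This function is concave, with $\psi(0)=0$, $\psi(1)=\log n$ and maximum $\log(n+1)$. So $Y_n(1,c)$ is contractible for $n\ne m$, and $Y_m(1,c)$ deformation retracts equivariantly to $S^{2m-1}_+=(U(m)/U(m-1))_+$.
\endproof

\begin{rem}\label{bary}{\rm
There is a more direct route in this case. Radial projections deform $F_{1,c}(X)$ onto the space of probabilities with at most $m$ atoms. By \cite[Theorems 1.1 and 1.3]{KK}, the suspension of this barycenter space of a connected complex $Y$ is $\mathrm{SP}^m(\Sigma Y)/\mathrm{SP}^{m-1}(\Sigma Y)$. So Shannon entropy leads to the layers of the symmetric power filtration of the sphere spectrum.}
\end{rem}

\medskip
\section{Information loss and connective $K$-theory}

From now on $\tau=1_d$, and $d$ tends to infinity. For $(r,s)\in\N^2$, where $\N$ includes $0$, put $f(r,s)=r\log(1+s/r)$, with $f(0,s)=0$. This function vanishes on the two axes and is strictly increasing in each variable off the axes. It satisfies
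\begin{equation}\label{fprops}
f(r,r)=r\log2,\qquad f(1,s)=\log(1+s),\qquad \lim_{r\to\infty}f(r,s)=s .
\end{equation}
A {\em lower set} is a nonempty subset of $\N^2$ closed under decreasing either coordinate. The main example is $J(c)=\{(r,s):f(r,s)\le c\}$.

\smallskip
\subsection{The operator interval}

Let $Q_m=\{0\le G\le1\}$ be the unit interval in the hermitian $m\times m$ matrices, with the conjugation action and base point $0$. We identify $S^0$ with $\{0,1\}\subset Q_m$. The {\em type} of $G$ is $(\rk G,\rk(1-G))$. The type $(r,s)$ occurs in $Q_m$ exactly when
\begin{equation}\label{types}
\max(r,s)\le m\le r+s .
\end{equation}

Put $j=r+s-m$. The matrices $1_{m-s}\oplus G'\oplus0_{m-r}$ with $G'\in Q_j$ form a face of $Q_m$, which is a disk of dimension $j^2$. Its interior points have type $(r,s)$, and its boundary points have smaller types. So the stratum of type $(r,s)$ is the interior of the disk bundle
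\begin{equation}\label{cell}
U(m)\times_LQ_j,\qquad L=U(m-s)\times U(j)\times U(m-r),
\end{equation}
which is attached along its boundary to strata of smaller types.

\smallskip

For a lower set $J$, let $W_m(J)\subset Q_m$ be the closed subset consisting of $0$ and the matrices with type in $J$. We write $W_m(c)=W_m(J(c))$, so that $W_m(0)=S^0$. We will often use that $\{\rk G\le r\}$ is star-shaped about $0$ and that $\{\rk(1-G)\le s\}$ is star-shaped about $1$.

\begin{lem}\label{faces}
Let $\phi(G)=m\,\eta(\Tr G/m)+H(1-G)$. If $G$ has type $(r,s)$, then $\phi(G)\le f(r,s)$. The resulting inclusion of $W_m(c)$ in $Y_m(c)=\{G\in Q_m:\phi(G)\le c\}$ is a homotopy equivalence.
\end{lem}

\proof On the face above, $\phi$ is the sum of the values of $\eta$ at $m+j=r+s$ numbers, namely $m$ copies of $\Tr G/m$ and the $j$ eigenvalues of $1-G'$. These numbers add up to $m-s+j=r$. By Jensen's inequality,
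$$ \phi(G)\le(r+s)\,\eta\Big(\frac r{r+s}\Big)=f(r,s). $$
Equality holds at the scalar matrix $G'=s/(r+s)$, which we call the center of the face. If $j=0$, the face consists of its center alone.

Suppose that $f(r,s)>c$. Then $Y_m(c)$ misses the center. Since $\phi$ is concave and is maximal at the center, it does not increase along rays leaving the center. Radial projection is thus an $L$-equivariant deformation retraction of $Y_m(c)\cap Q_j$ onto $Y_m(c)\cap\partial Q_j$. Apply it fiberwise in \eqref{cell} to the types outside $J(c)$, in decreasing order of $r+s$. This deforms $Y_m(c)$ onto $W_m(c)$.
\endproof

\smallskip
\subsection{Replacing entropy by ranks}

Define the {\em type} of $M\in\cM_{1_d}(X)$ by
$$ r(M)=\rk(1-M_\star),\qquad s(M)=\sum_{x\in X}\rk M_x-d\ \ge 0. $$
Both numbers are lower semicontinuous, do not increase under pushforward, and are unchanged when $d$ is increased. For a lower set $J$, the measures with type in $J$ therefore form a tame $\Gamma$-subspace $F_J\subset\cM_{1_d}$. We write $\bk_J$ for the homotopy colimit over $d$ of their spectra.

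\begin{thm}\label{ranks}
There are equivalences $\gr_m\bk_J\simeq\bL_m[W_m(J)]$, natural in the lower set $J$. Moreover $F_{J(c)}\subset F_{1_d,c}$, and the induced map $\bk_{J(c)}\to\bk_c$ is an equivalence of filtered spectra. In particular, naturally in $c$,
$$ \gr_m\bk_c\simeq\bL_m[W_m(c)] . $$
\end{thm}

\proof For a tame invariant subset $W\subset Q_m$ containing $0$, put $W^{(d)}=\{T\in Z_m:T^*T\in W\}$. If $d\ge m$, the fiber of $W^{(d)}\to W$ over $G$ is the Stiefel manifold of $(\rk G)$-frames in $\C^d$, which is $2(d-m)$-connected. By Vietoris--Begle,
\begin{equation}\label{dlimit}
\hocolim_d\ \bL_m[W^{(d)}]\simeq\bL_m[W].
\end{equation}

Let $M=\mu(P,T)$ and $G=T^*T$. The operators $G$ and $TT^*=1-M_\star$ have the same nonzero eigenvalues. Hence the type of $G\in Q_m$ depends only on $M$, and
$$ r(M)=\rk G,\qquad s(M)=\rk(1-G)-(m-\rk M). $$
So the type of $M$ is at most that of $G$, with equality when $\rk M=m$. Thus Lemma~\ref{dilate} applies to $F_J$ and $A=D_m\wedge W_m(J)^{(d)}_+$. Together with \eqref{dlimit}, this proves the first assertion.

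Since $H(1-TT^*)=H(1-G)$, we have $Y_m(1_d,c)=Y_m(c)^{(d)}$. If $M$ has rank $m\geq 1$, then \eqref{lossdil}, \eqref{jensen} and Lemma~\ref{faces} give
$$ \cI(M)\le\phi(G)\le f(r(M),s(M)). $$
So $F_{J(c)}\subset F_{1_d,c}$. By Theorem~\ref{layers} and \eqref{dlimit}, the map induced on the $m$-th layers is $\bL_m[W_m(c)]\to\bL_m[Y_m(c)]$. It is an equivalence by Lemma~\ref{faces}.
\endproof

At $c=0$ we recover the formula $\gr_mku\simeq\bL_m[S^0]$ of \cite{AL2}.

\smallskip
\subsection{The homotopy type}

Fix $c\ge0$, and let $b=\lfloor c/\log2\rfloor$ be the number of whole bits in $c$. The interval $[b+1,2b+1]$ contains at most one power of each prime. A rationally trivial spectrum is naturally the wedge of its localizations at the primes. So $R_{2b+1}\bk_J/R_b\bk_J$ is the wedge of its layers, naturally in $J$. (For $b=0$ there is only one layer.) This defines the left arrow in the diagram
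\begin{equation}\label{push}
ku/R_bku\ \longleftarrow\bigvee_{m=b+1}^{2b+1}\bL_m[S^0]\ \longrightarrow\bigvee_{m=b+1}^{2b+1}\bL_m[W_m(c)].
\end{equation}
The right arrow is induced by the inclusions $S^0\subset W_m(c)$.

\begin{thm}\label{main}
Let $\bP_c$ be the homotopy pushout of \eqref{push}. There is an equivalence under $ku$
$$ \bk_c\ \simeq\ \bP_c\ \vee\bigvee_{m\ge2b+2}\bL_m[W_m(c)/S^0]. $$
Only finitely many terms of the last wedge are nontrivial, and they are indexed by prime powers.
\end{thm}

\proof For $m\le b$ we have $f(m,m)\le c$, so $W_m(c)=Q_m$ is convex. Hence $R_b\bk_c$ is contractible. The pushout $\bP_c$ is therefore $ku\cup_{R_{2b+1}ku}R_{2b+1}\bk_c$, and it maps to $\bk_c$. The cofiber of this map is filtered, with layers $\bL_m[W_m(c)/S^0]$ for $m\ge2b+2$. It suffices to construct, for each prime power $m=p^k\ge2b+2$, a section of
\begin{equation}\label{proj}
R_m\bk_c\longrightarrow\bL_m[W_m(c)/S^0].
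\end{equation}
Indeed, the wedge of these sections then maps by an equivalence to the cofiber.

\smallskip

Since $f(b+1,b+1)>c$, each $(r,s)\in J(c)$ with $r+s\ge m$ satisfies exactly one of the conditions $r\le b$ and $s\le b$. Let $K_1$ and $K_2$ be the lower sets generated by the pairs of the first and second kind. Then $W_m(K_1)$ and $W_m(K_2)$ cover $W_m(c)$ and meet only in $0$. Writing $S_i=W_m(K_i)\cap S^0$, we have $S_1=\{0\}$, $S_2=S^0$, and
\begin{equation}\label{twoparts}
W_m(c)/S^0=W_m(K_1)/S_1\ \vee\ W_m(K_2)/S_2 .
\end{equation}

Let $r_1\le b$ be the largest first coordinate in $K_1$, and $s_2\le b$ the largest second coordinate in $K_2$. Enlarge these sets to the strips $\bar K_1=\{r\le r_1\}$ and $\bar K_2=\{s\le s_2\}$. We need two observations.
\begin{enumerate}
\item $W_n(K_i)=W_n(\bar K_i)$ for $n\le m/2$. This holds because the generators of $K_1$ have $s\ge m-b\ge n$, and those of $K_2$ have $r\ge m-b\ge n$.
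\item $S_i\subset W_m(\bar K_i)$ is a homotopy equivalence. This holds because $W_m(\bar K_1)$ is star-shaped about $0$, while $W_m(\bar K_2)$ is the disjoint union of $\{0\}$ and a set star-shaped about $1$.
\end{enumerate}

Let $\bB_i$ be the homotopy fiber of $R_m\bk_{K_i}\to R_m\bk_{\bar K_i}$. By (1), its layers vanish in ranks $n\le m/2$. These ranks include $1,p,\dots,p^{k-1}$. So $\bB_i$ is rationally trivial, and its summand $(\bB_i)_{(p)}$ maps by an equivalence to the top layer. That layer is the fiber of
$$ \bL_m[W_m(K_i)]\longrightarrow\bL_m[W_m(\bar K_i)], $$
and by (2) it maps by an equivalence to $\bL_m[W_m(K_i)/S_i]$. In view of \eqref{twoparts}, the two maps
$$ (\bB_i)_{(p)}\longrightarrow R_m\bk_{K_i}\longrightarrow R_m\bk_c $$
together give a section of \eqref{proj}.

\smallskip

Finally, by \eqref{fprops}, the set $J(c)$ is the union of the axis $r=0$, the strip $s\le c$, and a finite set. For large $m$ we thus have $W_m(c)=\{0\}\sqcup\{\rk(1-G)\le c\}$, and $W_m(c)/S^0$ is contractible.
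\endproof

Recall that $R_1ku=\Sigma^\infty\CP^\infty_+$, mapped to $ku$ by the tautological line bundle.

\begin{cor}\label{small}
For $c<\log 2$ the map $ku\to\bk_c$ is an equivalence. For $f(r,1)\le c<f(r+1,1)$, with $r\ge1$,
$$ \bk_c\simeq ku/\Sigma^\infty\CP^\infty_+\ \vee\ (\bL_{r+1})_{h(U(r)\times U(1))}. $$
For $1\le c<\log3$ one has $\bk_c\simeq ku/\Sigma^\infty\CP^\infty_+$.
\end{cor}

\proof For $c<\log 2$ we have $J(c)=J(0)$. In the other cases $b=1$, and all pairs in $J(c)$ off the axes have $s=1$. For $m\ge2$, the strata of $Q_m$ with $s=1$ are the space $\CP^{m-1}$ of projections of type $(m-1,1)$, and the open segments of type $(m,1)$ that join these projections to $1$. If $W_m(c)$ contains both strata or neither, then $S^0\subset W_m(c)$ is an equivalence. The remaining case is $f(m-1,1)\le c<f(m,1)$, where $W_m(c)=S^0\vee\CP^{m-1}_+$. Now apply Theorem~\ref{main}.
\endproof

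\medskip
\section{Thresholds, spectra, and gapped systems}

\subsection{Transitions}

We detect nontrivial layers by Morava $K$-theory at a prime $p$.

\begin{lem}\label{morava}
One has $K(n)_*\bL_m[W]=0$ unless $m=p^k$ with $0\le k\le n$. If $m=p^n$ and the reduced $K(n)$-homology of $W$ is nonzero, then $K(n)_*\bL_m[W]\ne0$.
\end{lem}

\proof The first claim follows from Proposition~\ref{known}, since homotopy colimits preserve acyclic spectra. For the second, $\bX=\bL_m\wedge W$ is not $K(n)$-acyclic, by the K\"unneth formula. For $1\le a\le m$ there is a cofiber sequence
$$ \bX_{hU(a-1)}\longrightarrow\bX_{hU(a)}\longrightarrow(S^{\C^a}\wedge\bX)_{hU(a)} . $$
If the middle term is $K(n)$-acyclic, so is the third, by the Thom isomorphism, and hence so is the first. By descending induction, acyclicity of $\bX_{hU(m)}$ would imply that of $\bX$.
\endproof

Let $\cT$ be the set of numbers $f(r,s)$, with $r,s\ge1$, for which the interval $[\max(r,s),r+s]$ contains a prime power.

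\begin{thm}\label{jumps}
If $(c,c']$ does not meet $\cT$, then $\bk_c\to\bk_{c'}$ is an equivalence. For $c>0$, the map
$$ \hocolim_{a<c}\ \bk_a\longrightarrow\bk_c $$
fails to be an equivalence exactly when $c\in\cT$.
\end{thm}

\proof If $m$ is a prime power, then by \eqref{types} the space $W_m(a)$ changes only at finitely many values of $a$, all in $\cT$. The space $W_1(a)$ changes only at $\log2\in\cT$. By Theorem~\ref{ranks}, this gives all the asserted equivalences.

Let $c\in\cT$. The cofiber of the displayed map has layers $\bL_m[V_m]$, where $V_m=W_m(c)/\bigcup_{a<c}W_m(a)$. The pairs with $f(r,s)=c$ are pairwise incomparable, so $V_m$ is the wedge of the Thom spaces of the corresponding bundles \eqref{cell}. The base of each bundle is a complex flag manifold. So each Thom space has cells in dimensions of a single parity, and is not acyclic for any Morava $K$-theory.

Choose a prime $p$ for which some $V_{p^k}$ is not a point, and take the least such $k\ge0$. By Lemma~\ref{morava}, the layer $m=p^k$ has nonzero $K(k)$-homology, and every other layer has none. Hence the cofiber is not contractible.
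\endproof

\begin{rem}{\rm
By \eqref{fprops}, the accumulation points of $\cT$ are exactly the positive integers. The elements of $\cT$ below $1$ are the numbers $r\log(1+1/r)$ for which $r$ or $r+1$ is a prime power. The first number of this form that is not a transition is $14\log(15/14)$.}
\end{rem}

\smallskip
\subsection{Bits and chromatic height}

\begin{thm}\label{height}
Let $p$ be a prime, and let $n\ge0$ be the least integer with $c<p^n\log2$. Then $K(i)_*\bk_c=0$ for $i<n$, and $K(n)_*\bk_c\ne0$.
\end{thm}

\proof For $k<n$ the space $W_{p^k}(c)=Q_{p^k}$ is contractible. By Lemma~\ref{morava}, this proves the vanishing. It also gives $K(n)_*\bk_c\cong K(n)_*\bL_m[W_m(c)]$ for $m=p^n$.

By \eqref{cell}, the Euler characteristic of $W_m(c)$ is
$$ \sum_{(r,s)}(-1)^{j}\,\frac{m!}{(m-s)!\,j!\,(m-r)!},\qquad j=r+s-m, $$
summed over the types in $W_m(c)$. As $m$ is a power of $p$, each multinomial coefficient is divisible by $p$ unless one of its three lower entries is $m$. The exceptions are the points $0$ and $1$ and the interior of $Q_m$. The interior is absent, because $f(m,m)>c$. So the reduced Euler characteristic is congruent to $1$ modulo $p$, and in particular is nonzero. By the Atiyah--Hirzebruch spectral sequence, $W_m(c)$ is not $K(n)$-acyclic, and Lemma~\ref{morava} applies.
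\endproof

\smallskip
\subsection{The cost of destroying a class}

Segal proved in \cite{SegalCP} that the tautological line bundle induces a surjection $[\Sigma^\infty B_+,\Sigma^\infty\CP^\infty_+]\to ku^0(B)=K^0(B)$ for every finite complex $B$.

\begin{cor}\label{onebit}
For every finite complex $B$, the map $K^0(B)\to\bk_c^0(B)$ is an isomorphism if $c<\log2$, and is zero if $c\ge\log2$. The same holds for $\pi_*ku\to\pi_*\bk_c$.
\end{cor}

\proof The first case is Corollary~\ref{small}. In the second, every class lifts to $R_1ku$ by Segal's theorem, and $R_1\bk_c$ is contractible.
\endproof

Homology classes can survive much longer. For $m\geq 0$ put
$$ c_m=\max_{r+s=m+1}f(r,s). $$
This sequence is strictly increasing and asymptotic to $m/e$. It begins with
$$ c_0=0,\quad c_1=\log2,\quad c_2=\log3,\quad c_3=\log4,\quad c_4=\log\tfrac{25}4,\quad c_5=\log9 . $$

\begin{thm}\label{life}
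Let $E$ be a complex oriented ring spectrum, and let $c_m\le c<c_{m+1}$. Then
$$ \ker\big(E_*ku\to E_*\bk_c\big)=\im\big(E_*R_mku\to E_*ku\big). $$
\end{thm}

\proof Since $c<c_{m+1}$, there are $r_0,s_0\ge1$ with $r_0+s_0=m+2$ and $f(r_0,s_0)>c$. Then $J(c)$ lies in the lower set $K=\{r<r_0\}\cup\{s<s_0\}$. For $n>m$, by \eqref{types}, we have a disjoint union
$$ W_n(K)=\{\rk G<r_0\}\ \sqcup\ \{\rk(1-G)<s_0\}, $$
so $S^0\subset W_n(K)$ is an equivalence. Hence $ku/R_mku\to\bk_K/R_m\bk_K$ is an equivalence. The projection $ku\to ku/R_mku$ therefore factors through $\bk_{J(c)}\simeq\bk_c$. This shows that the kernel is contained in the image.

\smallskip

For the converse, let $m\ge1$. It suffices to show that $E_*R_mku\to E_*\bk_c$ vanishes after localization at each prime $p$. Let $q$ be the largest of $1,p,p^2,\dots$ that is at most $m$. At $p$, we may replace $R_mku$ by $R_qku$.

For $n\le q/2$ we have $f(n,n)\le f(n,q+1-n)\le c_q\le c$, so $W_n(c)$ is contractible. Thus $R_q\bk_c\to\bL_q[W_q(c)]$ is a $p$-local equivalence. It is now enough to show that
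\begin{equation}\label{top}
\bL_q[S^0]\longrightarrow\bL_q[W_q(c)]
\end{equation}
is zero in $E$-homology.

The diagonal matrices $\mathrm{diag}(1,\dots,1,t,0,\dots,0)$, with $0\le t\le1$, form a path from $0$ to $1$ in $Q_q$. Their types satisfy $r+s\le q+1$, so the path lies in $W_q(c)$. It is fixed by the diagonal torus $\mathbb T\subset U(q)$. Hence \eqref{top} becomes null after composition with $(\bL_q)_{h\mathbb T}\to(\bL_q)_{hU(q)}$. The latter map is surjective in $E$-homology, by the projective bundle theorem applied to the flag bundles over the Borel constructions of the spaces $D_q(S^i)$.
\endproof

\begin{cor}
For every $c\ge0$ and every prime $p$, the map $ku\to\bk_c$ is nonzero in homology with coefficients in $\F_p$.
\end{cor}

\proof Each $\bL_n$ is finite, so the mod $p$ Betti numbers of $\bL_n[S^0]$, and hence of $R_mku$, grow at most polynomially. The algebra $H_*(ku;\F_p)$ contains a polynomial algebra on infinitely many generators, so its Betti numbers have no polynomial bound. Thus $H_*(R_mku;\F_p)\to H_*(ku;\F_p)$ is not surjective for any $m$, and Theorem~\ref{life} applies.
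\endproof

\smallskip
\subsection{Gapped systems}

We close with an interpretation, in the spirit of \cite[\S 10]{Mar}.

\begin{rem}{\rm
Let $h$ be a one-particle Hamiltonian on $\C^d$. The Gibbs state of the corresponding free fermions at inverse temperature $\beta$ has covariance matrix $M_x=(1+e^{\beta h})^{-1}$. This defines a measure on $X=\{\star,x\}$, and $\cI(M)=H(M_x)+H(1-M_x)$ is the von Neumann entropy of that Gibbs state. Each zero mode of $h$ contributes $\log2$, so the bound $\cI(M)<\log2$ forces a gap. The equivalence $ku\simeq\bk_c$ for $c<\log2$ is thus a counterpart, for spectra, of the known principle that mixed Gaussian states with a purity gap carry the invariants of ground states \cite{Bardyn}. Corollary~\ref{onebit} shows that one bit makes all these $K$-theory classes stably trivial, independently of the number of modes and of the finite parameter complex. Theorem~\ref{main} identifies the cohomology theory that takes their place.}
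\end{rem}

\end{document}
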